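# Minimax Estimation for Derivatives of a Density from Mixtures with Weakly Varying Mixing Proportions and Small Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract** The wavelet linear estimator of Prakasa Rao (*Indian J. Pure Appl. Math.*, **41** (2010) 275-291) loses accuracy when the mixing proportions are nearly constant. We determine how much of this loss can be avoided if the component of interest overlaps little with the others. For Hölder densities supported in $[0,1]$ and proportions bounded away from zero, the minimax $L_2$ and $L_\infty$ risks are found, up to constants, in terms of the sample size, the proportions and the overlap. This is done for two components, and for more components if a sign condition on the proportions holds or the overlap is zero. For two disjoint components of smoothness $\beta$, the $L_2$ rate of $N$ labelled observations is attainable if and only if the variance factor of the linear estimator is $O(N^{\beta/(2\beta+1)})$. Linear estimators attain it only if that factor is bounded.

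**Key words** Estimation of derivatives of a density, varying mixing proportions, overlap, minimax lower bounds, wavelets.

## 1. Introduction

Suppose that each of $N$ objects comes from one of $M\ge2$ populations. The population of the $j$-th object is not recorded, but the probability $w_k(j)$ that it is the $k$-th one is known. The measurements $X_1,\dots,X_N$ are independent, and $X_j$ has the density
$$p_j(x)=\sum_{k=1}^M w_k(j)h_k(x).\tag{1.1}$$
The densities $h_k$ are unknown. We wish to estimate $h_\ell^{(d)}$ for a given $\ell$ and a given integer $d\ge0$.

Let $\mathbf w_k=(w_k(1),\dots,w_k(N))$ and $\langle\mathbf x,\mathbf y\rangle_N=N^{-1}\mathbf x\cdot\mathbf y$. Maiboroda [10] isolated the $\ell$-th population by weighting the observations with the shortest vector $\mathbf a_\ell$ such that $\langle\mathbf a_\ell,\mathbf w_k\rangle_N=\mathbf 1\{k=\ell\}$. Pokhyl'ko [12] used these weights in wavelet density estimators, and Prakasa Rao [13] treated derivatives. If $h_\ell^{(d)}$ has smoothness $s$ and $\beta=s+d$, the bound in [13] on the mean integrated squared error, at the best resolution level, is of order
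$$n^{-2s/(2\beta+1)},\qquad n=N/\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N.\tag{1.2}$$
The effective sample size $n$ can be far smaller than $N$. If $M=2$ and $w_1(j)=\frac12\pm\vartheta$, each sign occurring equally often, then $n\asymp N\vartheta^2$.

Autin and Pouet [1, 2] showed that the conditioning of the proportions also governs minimax testing. Fan, Ke and Shi [7] found the minimax $L_2$ rate for the component densities when the data are grouped and the proportions are unknown. Liu and Gao [9] studied a single contaminated sample. None of these rates involves the amount of overlap between the components.

We show here that the overlap determines how far (1.2) can be improved. Let $\bar w_k=N^{-1}\sum_jw_k(j)$ and $\mathbf h=(h_1,\dots,h_M)$, and put
$$f=\bar w_\ell h_\ell,\qquad g=\sum_{k\ne\ell}\bar w_kh_k,\qquad\bar p=f+g,\qquad\delta(\mathbf h)=\int\min(f,g).$$
The *overlap* $\delta(\mathbf h)$ is the Bayes error for deciding, from its measurement alone, whether a randomly chosen object belongs to population $\ell$. Let $\delta_n=n^{-\beta/(2\beta+1)}$, $\Psi(0)=0$ and
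$$\Psi(\delta)=\begin{cases}n^{-2s/(2\beta+1)},&\delta\ge\delta_n,\\[2pt] \delta^{2s/\beta},&0<\delta<\delta_n,\ s\le d,\\[2pt] \min\Big\{\delta\Big(\dfrac{\log(e\delta_n/\delta)}{n}\Big)^{\frac{s-d}{2\beta+1}},\ \delta^{\frac{2s+1}{\beta+1}}\Big\},&0<\delta<\delta_n,\ s>d.\end{cases}$$
Suppose that $M=2$, $n\ge3$, the proportions are bounded away from zero, and the components are $\beta$-Hölder densities supported in $[0,1]$ with overlap at most $\delta$. We prove that the minimax squared $L_2$ risk and the minimax $L_\infty$ risk have the exact orders
$$\Phi_2(\delta)=N^{-\frac{2s}{2\beta+1}}+n^{-\frac{2s}{\beta+1}}+\Psi(\delta),\tag{1.3}$$
$$\Phi_\infty(\delta)=\Big(\frac{\log N}N\Big)^{\frac s{2\beta+1}}+\Big(\frac{\log n}n\Big)^{\frac s{\beta+1}}+\min\Big\{\Big(\frac{\log n}n\Big)^{\frac s{2\beta+1}},\ \delta^{\frac s{\beta+1}}\Big\}.\tag{1.4}$$
The three terms are the costs of estimating the pooled density, of assigning its bumps to the populations, and of unmixing where the populations coexist. The rates are attained without knowledge of $\delta$. By contrast, no linear estimator improves on (1.2), even if $\delta=0$. The rates (1.3) and (1.4) also hold for $M>2$, with $n$ as defined in Section 2, if condition (C2) of that section holds or if $\delta=0$.

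Several ingredients have a history. Learning clusters from pooled data and naming them from scarce label information is the basic idea of semi-supervised classification (Castelli and Cover [3], Rigollet [14], Singh *et al.* [15]). The exponent $\beta/(\beta+1)$ occurs in the estimation of a density near its zeros (Patschkowski and Rohde [11]). The local radius of Section 3 is of the kind used by Fefferman and Phong [8]. Thresholding, and its superiority to linear density estimators on certain Besov classes, are treated by Donoho *et al.* [6]. The logarithm in $\Psi$ is analogous to that for sparse normal means (Donoho and Johnstone [5]). To our knowledge, the dependence on the overlap in (1.3) and (1.4), and the failure of linear estimators in this setting, are new.

## 2. Preliminaries on Mixing Proportions and Wavelets

Let $\tilde{\mathbf w}=\sum_{k\ne\ell}c_k\mathbf w_k$, with all $c_k\ge0$, be the Euclidean projection of $\mathbf w_\ell$ on the convex cone generated by the other vectors $\mathbf w_k$. From now on we define
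$$\mathbf z=\mathbf w_\ell-\tilde{\mathbf w},\qquad n=\sum_{j=1}^Nz_j^2.$$
The projection satisfies $\mathbf z\cdot\tilde{\mathbf w}=0$ and $\mathbf z\cdot\mathbf w_k\le0$ for $k\ne\ell$. Hence $\mathbf z\cdot\mathbf w_\ell=n\le N$. Consider the following conditions.

**(C1)** $w_k(j)\ge\kappa>0$ for all $k,j$, and $n\ge3$.

**(C2)** $\mathbf z\cdot\mathbf w_k=0$ for all $k\ne\ell$.

Condition (C1) is assumed throughout. Condition (C2) says that the projections on the cone and on the linear span agree. *It always holds when $M=2$.* If $\Gamma_N=(\langle\mathbf w_k,\mathbf w_{k'}\rangle_N)$ is nonsingular, (C2) is equivalent to $(\Gamma_N^{-1})_{\ell k}\le0$ for all $k\ne\ell$. Under (C2) we have $\mathbf a_\ell=N\mathbf z/n$, so that $n$ agrees with (1.2).

Fix $s>0$, and let $\beta=s+d$ and $\nu=\lceil\beta\rceil-1$. Let $\phi\in C^\nu(\mathbb R)$ be a compactly supported orthonormal scaling function whose projection kernel reproduces polynomials of degree at most $\nu$. A Daubechies scaling function of sufficiently high order has these properties [4]. The letters $c,C$ denote positive constants depending only on $s,d,\kappa,\phi$ and the Hölder constant $L$ below. The same applies to the constants implicit in $\asymp$.

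We have $\kappa\sqrt N\sum c_k\le\|\tilde{\mathbf w}\|\le\|\mathbf w_\ell\|\le\sqrt N$. For any $k'\ne\ell$ we also have $N\kappa^2\le\mathbf w_\ell\cdot\mathbf w_{k'}\le\tilde{\mathbf w}\cdot\mathbf w_{k'}\le N\sum c_k$. Therefore
$$\kappa^2\le\sum_{k\ne\ell}c_k\le\kappa^{-1},\qquad\tilde w(j)\ge\kappa^3,\qquad|z_j|\le\kappa^{-1}.\tag{2.1}$$
Put $\alpha_j=\bar w_\ell z_j/n$. Then
$$f_0:=\sum_j\alpha_jp_j=f+\frac{\bar w_\ell}n\sum_{k\ne\ell}(\mathbf z\cdot\mathbf w_k)h_k\le f.\tag{2.2}$$
Equality holds wherever $g=0$, and it holds everywhere under (C2).

Say that a sequence $\gamma=(\gamma_j)$ has *size* $m$ if $\max_j|\gamma_j|\le2/(\kappa m)$ and $\sum_j\gamma_j^2\le4/m$. The constant sequence $1/N$ has size $N$, and also size $n$. The sequences $\alpha$ and $1/N-\alpha$ have size $n$. Since $p_j\le\bar p/\kappa$, Bernstein's inequality gives, for $\gamma$ of size $m$ and bounded $F$,
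$$P\Big(\Big|\sum_j\gamma_j[F(X_j)-EF(X_j)]\Big|>t\Big)\le2\exp\Big(-\frac{c\,m\,t^2}{\int F^2\bar p+t\|F\|_\infty}\Big).\tag{2.3}$$

The wavelet linear estimator with weights $\gamma$ at level $J$ is
$$T^\gamma_J(x)=(-1)^d2^{J(d+1)}\sum_{k\in\mathbb Z}\phi(2^Jx-k)\sum_{j=1}^N\gamma_j\phi^{(d)}(2^JX_j-k).\tag{2.4}$$
For $\gamma=\mathbf a_\ell/N$ this is the estimator of [13].

## 3. Hölder Classes and Overlap

**Definition 3.1.** The class $\mathcal H$ consists of the nonnegative functions $u\in C^\nu(\mathbb R)$ which vanish outside $[0,1]$ and satisfy
$$|u^{(\nu)}(x)-u^{(\nu)}(y)|\le L|x-y|^{\beta-\nu},\qquad x,y\in\mathbb R.$$
For $0\le\delta\le1$, the class $\mathcal F(\delta)$ consists of the $M$-tuples $\mathbf h$ of probability densities in $\mathcal H$ with $\delta(\mathbf h)\le\delta$.

We assume that $L\ge L_0(\beta)$, where $L_0$ is specified in Section 6. Note that $f,g,\bar p\in\mathcal H$, and that $\|u^{(i)}\|_\infty\le L$ for $u\in\mathcal H$ and $i\le\nu$. The minimax risks are
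$$R_2(\delta)=\inf_T\sup_{\mathcal F(\delta)}E\|T-h_\ell^{(d)}\|_2^2,\qquad R_\infty(\delta)=\inf_T\sup_{\mathcal F(\delta)}E\|T-h_\ell^{(d)}\|_\infty.$$

**Definition 3.2.** The *local radius* of $u\in\mathcal H$ at $x$ is
$$\rho_u(x)=\max_{0\le i\le\nu}|u^{(i)}(x)|^{1/(\beta-i)}.$$
We write $\mu=\min(\rho_f,\rho_g)$, $\rho=\max(\rho_f,\rho_g)$ and $I(x,b)=[x-b,x+b]$.

In particular $u\le\rho_u^\beta$, $|u^{(d)}|\le\rho_u^s$ and $\rho_u\le C$.

**Lemma 3.1.** *Let $u\in\mathcal H$.*

*(i) There is a constant $C_1\ge1$ such that $\rho_u(y)\le C_1\max(\rho_u(x),|x-y|)$ for all $x,y$. Consequently, with $C_2=2C_1^\beta$,*
$$\int_{I(x,b)}u\le C_2\,b\max(\rho_u(x),b)^\beta.\tag{3.1}$$

*(ii) For each $K\ge1$ there is $\epsilon=\epsilon(K,\beta,L)\in(0,1)$ with the following property. If $0<b\le\epsilon\rho_u(x)$, then $u\ge Kb^\beta$ on a subset of $I(x,b)$ of measure at least $3b/2$.*

*Proof:* Let $r=\max(\rho_u(x),|x-y|)$. Taylor's formula gives $|u^{(i)}(y)|\le(\nu+1+L)r^{\beta-i}$ for $i\le\nu$. This proves (i).

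For (ii), let $Q(t)=\sum_{i\le\nu}u^{(i)}(x)b^it^i/i!$. If $i$ attains the maximum defining $\rho_u(x)$, then $|u^{(i)}(x)|b^i\ge\epsilon^{-(\beta-\nu)}b^\beta$. By the equivalence of norms on polynomials of degree at most $\nu$,
$$\sup_{[-1,1]}|Q|\ge c\,\epsilon^{-(\beta-\nu)}b^\beta.$$
The Remez inequality states that $\sup_{[-1,1]}|Q|\le(8/|E|)^\nu\sup_E|Q|$ for every $E\subset[-1,1]$ of positive measure. It follows that $|Q|\ge c\,\epsilon^{-(\beta-\nu)}b^\beta$, with a smaller $c$, outside a subset of $[-1,1]$ of measure at most $1/2$. Since $u\ge0$, we have $u(x+bt)\ge|Q(t)|-Lb^\beta$ for $|t|\le1$. It remains to take $\epsilon$ small. □

**Lemma 3.2.** *We have*
$$\|\mu\|_\infty^{\beta+1}\le C\delta(\mathbf h),\qquad\int\mu^\beta\le C\delta(\mathbf h).\tag{3.2}$$
*If $\delta(\mathbf h)=0$ and $\rho_f(x)>C_1b$, then $g=0$ on $I(x,b)$.*

*Proof:* Take $\epsilon$ from Lemma 3.1(ii) with $K=1$. For $r>0$ let $F_r=\{\min(f,g)\ge(\epsilon r)^\beta\}$. If $\mu(x)\ge r$, that lemma applies to both $f$ and $g$, and gives
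$$|F_r\cap I(x,\epsilon r)|\ge\epsilon r.$$
Thus $\delta(\mathbf h)\ge(\epsilon r)^{\beta+1}$, which proves the first bound. Integrating the last display over $\{x:\mu(x)\ge r\}$ gives $|\{\mu\ge r\}|\le2|F_r|$. Integrating this against $\beta r^{\beta-1}dr$ gives $\int\mu^\beta\le2\epsilon^{-\beta}\delta(\mathbf h)$.

If $\delta(\mathbf h)=0$, then $\mu\equiv0$. So $g(y)>0$ implies $\rho_f(y)=0$, and hence $\rho_f(x)\le C_1|x-y|$. □

## 4. Estimation of the $d$-th Derivative of a Component Density

At each point we decide which of $f$ and $g$ is locally the smaller. Only that function is estimated with the noisy weights $\alpha$. The other is obtained by subtraction from an estimator based on the pooled sample.

*Step 1: assignment of cells.* For a Borel set $B$ let
$$S(B)=\frac1N\sum_j\mathbf 1_B(X_j),\qquad Z(B)=\sum_j\alpha_j\mathbf 1_B(X_j).$$
Put $b_0=n^{-1/(\beta+1)}$, $\mathcal B=\{2^kb_0:k\ge0,\ 2^kb_0\le1\}$ and $K=20C_2C_1^\beta$. Cover $[0,1)$ by the cells $B_i=[x_i,x_i+b_0)$, where $x_i=ib_0$ and $0\le i<1/b_0$.

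Let $\hat b_i$ be the largest $b\in\mathcal B$ with $S(I(x_i,b))\ge Kb^{\beta+1}$. Let $V$ be the union of those cells $B_i$ for which $\hat b_i$ exists and
$$Z(I(x_i,\hat b_i))\ge\tfrac12S(I(x_i,\hat b_i)).$$

*Step 2: estimation of the overlap.* Put $\hat\delta=S(V)-Z(V)+Z(V^c)$. Define $\lambda(t)=\log n$ for $t\le0$, and
$$\lambda(t)=\min\{\log n,\ \max(1,\log(\delta_n/t))\},\qquad t>0.$$

*Step 3: resolution levels.* Let $J(t)$ be the largest integer $J$ with $2^{J(2\beta+1)}\le t$.

- For the $L_2$ loss take $J_0=J(N)$ and $J_1=J(n/\lambda(\hat\delta))$.
- For the $L_\infty$ loss take $J_0=J(N/\log N)$ and $J_1=J(n/\log n)$.

These levels are nonnegative. The estimators of $\bar p^{(d)}$, $f^{(d)}$ and $g^{(d)}$ are
$$\hat p=T_{J_0}^{1/N},\qquad\hat f=T_{J_1}^{\alpha},\qquad\hat g=T_{J_1}^{1/N-\alpha}.$$
For $u=f,g$ let $\tilde u=\hat u\,\mathbf 1\{|\hat u|>2A\,2^{-J_1s}\}$, where the constant $A$ is chosen in Section 5.

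*Step 4: the estimator.* On $[0,1)$ let $\hat h$ be the function
$$\bar w_\ell^{-1}\big[(\hat p-\tilde g)\mathbf 1_V+\tilde f\,\mathbf 1_{V^c}\big],\tag{4.1}$$
truncated to $[-L,L]$. Let $\hat h=0$ elsewhere. This estimator of $h_\ell^{(d)}$ does not depend on $\delta$. We write $\hat h_0$ for the simpler estimator obtained by putting $\tilde f=\tilde g=0$.

## 5. Properties of the Estimator

**Lemma 5.1.** *Let $\gamma$ have size $m$, suppose that $u=\sum_j\gamma_jp_j\in\mathcal H$, and let $b=2^{-J}\le1$. There is a constant $t_0$ such that, for all $y$ and all $t\ge t_0$,*
$$P\big(|T_J^\gamma(y)-u^{(d)}(y)|>tb^s\big)\le C\exp(-c\,mb^{2\beta+1}t).\tag{5.1}$$
*The same bound, with $C/b$ in place of $C$, holds for the supremum of the error over $[0,1]$.*

*Proof:* Integration by parts shows, as in [13, Lemma 6.1], that $ET_J^\gamma$ is the wavelet projection of $u^{(d)}$ at level $J$. By polynomial reproduction and Taylor's formula, it differs from $u^{(d)}$ by at most $Cb^s$ everywhere.

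Apply (2.3) to $F(x)=b^{-d-1}\phi^{(d)}(x/b-k)$. Here $\int F^2\bar p\le Cb^{-2d-1}$ and $\|F\|_\infty\le Cb^{-d-1}$. For a deviation of size $ctb^s$ with $t\ge1$, the exponent is at least
$$c\,mb^{2\beta+1}t^2/(1+tb^\beta)\ge c\,mb^{2\beta+1}t/2.$$
At most $C$ values of $k$ contribute to (2.4) at one point, and at most $C/b$ contribute on $[0,1]$. A union bound completes the proof. □

We use the following notation. Put $\Pi(B)=\int_B\bar p$ and
$$\Delta(B)=|S(B)-\Pi(B)|+\Big|Z(B)-\int_Bf_0\Big|.$$
Let $V^*$ be the union of the cells with $\rho_f(x_i)>\rho_g(x_i)$. This set is not random. Let $u_i=g$ if $B_i\subset V$, and $u_i=f$ otherwise.

**Lemma 5.2.** *Suppose that (C2) holds or that $\delta(\mathbf h)=0$. There are random variables $\eta_i\in[b_0,1]$ and a number $\eta_*=C(\log n/n)^{1/(\beta+1)}\ge b_0$ such that*
$$E\eta_i^{2s}\le Cb_0^{2s},\qquad P(\max_i\eta_i>\eta_*)\le Cn^{-2},\tag{5.2}$$
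*and*
$$\rho_{u_i}(y)\le C\max(\mu(y),\eta_i),\qquad y\in B_i.\tag{5.3}$$
*If $B_i\subset V\triangle V^*$, then (5.3) holds with $\rho(y)$ on the left side.*

*Proof:* Call $b\in\mathcal B$ *bad* for $i$ if the interval $I=I(x_i,b)$ satisfies
$$\Delta(I)>\tfrac1{20}\max(b^{\beta+1},\Pi(I)).$$
By (2.3) this has probability at most $4\exp(-cnb^{\beta+1})$. Let $\eta_i$ be the largest bad scale, or $b_0$ if there is none. Since $nb_0^{\beta+1}=1$, summation over $b=2^kb_0$ gives the first part of (5.2). A union bound over the at most $Cn^2$ pairs $(i,b)$ gives the second.

Take $\epsilon$ from Lemma 3.1(ii) for the constant $K$ of Step 1, and decrease it so that $\epsilon\rho_u\le1$ for all $u\in\mathcal H$. We claim that $B_i\not\subset V\triangle V^*$ whenever
$$\rho(x_i)>(2/\epsilon)\max(\mu(x_i),\eta_i).\tag{5.4}$$

Assume (5.4). There is $b'\in\mathcal B$ with $\epsilon\rho(x_i)/2<b'\le\epsilon\rho(x_i)$. Then $b'>\max(\mu(x_i),\eta_i)$, so no scale $b\ge b'$ is bad. Lemma 3.1(ii) gives $\Pi(I(x_i,b'))\ge\frac32K(b')^{\beta+1}$, and hence $S(I(x_i,b'))\ge K(b')^{\beta+1}$. Thus $b=\hat b_i$ exists and $b\ge b'$.

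Let $I=I(x_i,b)$. Since $b$ is not bad and $S(I)\ge Kb^{\beta+1}$, we have
$$\Pi(I)\ge Kb^{\beta+1}/2,\qquad\Delta(I)\le\Pi(I)/20.\tag{5.5}$$
As $b>\mu(x_i)$, (3.1) shows that whichever of $f,g$ has the smaller radius at $x_i$ has mass at most $C_2b^{\beta+1}\le\Pi(I)/10$ on $I$. There are two cases.

If that function is $f$, then (2.2) and (5.5) give $Z(I)\le0.15\,\Pi(I)<S(I)/2$. So $B_i$ lies in neither $V$ nor $V^*$.

If that function is $g$, we first show that $f_0=f$ on $I$. This is immediate under (C2). If $\delta(\mathbf h)=0$, we use (3.1) and (5.5) to get
$$Kb^\beta/2\le2C_2\max(\rho_f(x_i),b)^\beta.$$
By the choice of $K$ this forces $\rho_f(x_i)>C_1b$. Lemma 3.2 then gives $g=0$ on $I$, so again $f_0=f$ on $I$. Therefore $Z(I)\ge0.85\,\Pi(I)>S(I)/2$, and $B_i$ lies in both $V$ and $V^*$. This proves the claim.

If $B_i\not\subset V\triangle V^*$, then $\rho_{u_i}(x_i)=\mu(x_i)$. Otherwise (5.4) fails. This proves both remaining assertions at $y=x_i$. They extend to $y\in B_i$ because the inequality of Lemma 3.1(i) also holds for $\mu$ and $\rho$, and $|y-x_i|\le b_0\le\eta_i$. □

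**Lemma 5.3.** *Suppose that (C2) holds, and let $\delta=\delta(\mathbf h)$. With probability at least $1-Cn^{-2}$,*
$$c\lambda(\delta)\le\lambda(\hat\delta)\le C\lambda(\delta).\tag{5.6}$$

*Proof:* Outside an event of probability $Cn^{-2}$, we have $\max_i\eta_i\le\eta_*$,
$$\Delta(V^*)+\Delta((V^*)^c)\le C\sqrt{\log n/n},$$
and, simultaneously for all unions $B$ of cells,
$$\Delta(B)\le C\Big(\sqrt{\Pi(B)b_0^\beta}+b_0^\beta\Big).$$
The last two bounds follow from (2.3). For the second, note that $nb_0^\beta=1/b_0$ and that there are at most $2^{2/b_0}$ unions. A large enough $C$ therefore makes the total failure probability at most $4e^{-1/b_0}\le Cn^{-2}$.

Assume that these three bounds hold, and put $G=\int_Vg+\int_{V^c}f$. Then $G\ge\delta$. Lemmas 3.2 and 5.2 give
$$G+\Pi(V\triangle V^*)\le C(\delta+\eta_*^\beta).$$
Moreover,
$$|\hat\delta-G|\le\Delta(V^*)+\Delta((V^*)^c)+2\Delta(V\setminus V^*)+2\Delta(V^*\setminus V)\le\frac\delta2+C\Big(\eta_*^\beta+\sqrt{\frac{\log n}n}\Big).$$
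Both $\beta/(\beta+1)$ and $1/2$ exceed $\beta/(2\beta+1)$. Hence there is $\zeta=\zeta(\beta)\in(0,1)$ such that, with $\tau=C\delta_nn^{-\zeta}$,
$$\delta/2-\tau\le\hat\delta\le C(\delta+\tau).$$

If $\delta\ge4\tau$, then $\hat\delta\asymp\delta$. So $\lambda(\hat\delta)$ and $\lambda(\delta)$ differ by at most $C$, and both are at least one. If $\delta<4\tau$, then $\delta$ and $\hat\delta$ are both at most $C\delta_nn^{-\zeta}$. So both values of $\lambda$ lie between $c\log n$ and $\log n$. □

**Theorem 5.1.** *Under (C1) and (C2), the $L_2$ and $L_\infty$ versions of $\hat h$ satisfy, respectively,*
$$\sup_{\mathcal F(\delta)}E\|\hat h-h_\ell^{(d)}\|_2^2\le C\Phi_2(\delta),\qquad\sup_{\mathcal F(\delta)}E\|\hat h-h_\ell^{(d)}\|_\infty\le C\Phi_\infty(\delta)$$
*for all $\delta\in[0,1]$. For $\delta=0$, the same bounds hold for $\hat h_0$ under (C1) alone.*

*Proof:* Truncation does not increase the error. Thus, for $y\in B_i\cap[0,1)$,
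$$\kappa|\hat h(y)-h_\ell^{(d)}(y)|\le|\hat p(y)-\bar p^{(d)}(y)|+|\tilde u_i(y)-u_i^{(d)}(y)|.\tag{5.7}$$
Integrating the tail bounds of Lemma 5.1 with $m=N$ shows that the first term contributes at most a constant times the first term of $\Phi_2$ or $\Phi_\infty$.

For $\hat h_0$ and $\delta=0$, the second term of (5.7) is $|u_i^{(d)}(y)|$. This is at most $C\eta_i^s$ by (5.3), since $\mu\equiv0$. The last assertion of the theorem now follows from (5.2).

Assume (C2) from now on. The function $\Psi$ is nondecreasing, so we may take $\delta=\delta(\mathbf h)$. Put $b=2^{-J_1}$ and $D_u=|\hat u-u^{(d)}|$ for $u=f,g$. Considering separately the cases $D_u\le Ab^s$ and $D_u>Ab^s$ gives
$$|\tilde u-u^{(d)}|\le\min(|u^{(d)}|,3Ab^s)+3D_u\mathbf 1\{D_u>Ab^s\}.$$
By (5.3), the second term of (5.7) is therefore at most
$$C\min(\mu(y),b)^s+C\eta_i^s+3\sum_{u=f,g}D_u(y)\mathbf 1\{D_u(y)>Ab^s\}.\tag{5.8}$$
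The error never exceeds $2L$, and $n^{-2}\le b_0^{2s}$. Events of probability $Cn^{-2}$ may therefore be discarded.

*The $L_\infty$ loss.* Here $nb^{2\beta+1}\ge\log n$. If $A$ is large, Lemma 5.1 shows that the last term of (5.8) vanishes on $[0,1]$ with probability at least $1-Cn^{-2}$. By (3.2) and (5.2), the other two terms give the last two terms of (1.4).

*The $L_2$ loss.* Let $\lambda=\lambda(\delta)$ and $b_\lambda=(\lambda/n)^{1/(2\beta+1)}$. On the event (5.6), the level $J_1$ belongs to a nonrandom set of at most $C$ levels, each of which has $2^{-J}\asymp b_\lambda$. These constants do not depend on $A$. Apply (5.1) at each of these levels and add the resulting bounds. If $A$ is large, the last term of (5.8) contributes at most
$$Cb_\lambda^{2s}e^{-3\lambda}\le Cn^{-\frac{2s}{2\beta+1}}e^{-2\lambda}\le Cn^{-2}+Cn^{-\frac{2s}{2\beta+1}}\min(1,\delta/\delta_n)^2\le Cn^{-2}+C\Psi(\delta).$$
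The last inequality uses $\delta_n^{2s/\beta}=n^{-2s/(2\beta+1)}$ and $2s/\beta\le2$. When $s>d$, it also uses $(2s+1)/(\beta+1)\le2s/\beta$.

The middle term of (5.8) contributes at most $Cb_0^{2s}$ by (5.2). It remains to show that
$$\int_0^1\min(\mu,b_\lambda)^{2s}\le C\Psi(\delta).$$
If $\delta\ge\delta_n$, then $\lambda=1$ and this is clear. If $\delta<\delta_n$ and $s\le d$, then $2s\le\beta$, and Jensen's inequality and (3.2) bound the integral by $C\delta^{2s/\beta}$. If $\delta<\delta_n$ and $s>d$, then (3.2) bounds it by
$$\min(\|\mu\|_\infty,b_\lambda)^{s-d}\int\mu^\beta\le C\delta\min(\delta^{1/(\beta+1)},b_\lambda)^{s-d}\le C\Psi(\delta).\qquad□$$

## 6. Lower Bounds

Fix a smooth function $\chi$ supported in $[0,\frac12]$, with $0\le\chi\le1$ and $\chi=1$ on $W=[\frac18,\frac38]$. Fix smooth probability densities $\pi_1$ and $\pi_2$ supported in $[\frac12,\frac34]$ and $[\frac34,1]$ respectively. Given functions $0\le v_k\le2$ supported in $[0,\frac12]$, define the densities
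$$h_\ell=v_\ell+\Big(1-\int v_\ell\Big)\pi_1,\qquad h_k=v_k+\Big(1-\int v_k\Big)\pi_2,\quad k\ne\ell.\tag{6.1}$$
Let $L_0$ be one plus the sum of the Hölder constants of $\chi,\pi_1,\pi_2$.

For $0<r\le1$, the interval $W$ contains $\lfloor4/r\rfloor$ disjoint open intervals of length $r/16$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$ with $|\psi|\le1$. The *bump* on the interval with left end point $y$ is
$$x\mapsto\epsilon_0r^\beta\psi(16(x-y)/r).$$
Take the constant $\epsilon_0\le\kappa/2$ small enough that every combination of these bumps with coefficients in $[-1/\kappa,1/\kappa]$ has Hölder constant at most one. This is possible uniformly in $r$ because the supports are disjoint. The $d$-th derivative of a bump has squared $L_2$ norm $c\epsilon_0^2r^{2s+1}$ and supremum norm $c\epsilon_0r^s$.

**Lemma 6.1.** *Let $0<r\le1$, and let $m\ge1$ and $q\ge4$ be integers with $mq\le4/r$. Put $H=(4\beta+2)\log q$. Suppose that one of the following holds:*

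*(a) $Nr^{2\beta+1}\le H$;*

*(b) $nr^{\beta+1}\le H$;*

*(c) $nr^{2\beta+1}\le H$ and $mr^{\beta+1}\le\delta$.*

*Then $R_2(\delta)\ge c\,mr^{2s+1}$ and $R_\infty(\delta)\ge c\,r^s$.*

*Proof:* Take $\psi\ge0$, and arrange $mq$ bumps $\psi_{i,t}$ in $m$ blocks of $q$. For $\theta\in\{1,\dots,q\}^m$ let $U_\theta=\sum_i\psi_{i,\theta_i}$, and let $U$ be the sum of all $mq$ bumps. Use (6.1) with the following functions.

| Case | $v_\ell$ | $v_k$ for $k\ne\ell$ | Overlap |
|---|---|---|---|
| (a) | $\chi+U_\theta$ | $0$ | $0$ |
| (b) | $U_\theta$ | $c_k(U-U_\theta)$ | $0$ |
| (c) | $U_\theta$ | $\chi-c_kU_\theta$ | at most $\int U_\theta\le mr^{\beta+1}$ |

By (2.1), these families lie in $\mathcal F(\delta)$. The integrals $\int v_k$ do not depend on $\theta$.

Suppose that $\theta$ and $\theta'$ differ only in coordinate $i$, and put $\xi=\psi_{i,\theta_i}-\psi_{i,\theta_i'}$. The difference $p_j^\theta-p_j^{\theta'}$ equals $w_\ell(j)\xi$ in case (a), and $z_j\xi$ in cases (b) and (c). On the support of $\xi$, the density $p_j^{\theta'}$ is at least $\kappa$, $\kappa^3|\xi|$ and $\kappa/2$ in the three cases. The Kullback–Leibler divergence between the two laws of the sample is at most $\sum_j\int(p_j^\theta-p_j^{\theta'})^2/p_j^{\theta'}$. It is therefore bounded, respectively, by
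$$C\epsilon_0^2Nr^{2\beta+1},\qquad C\epsilon_0nr^{\beta+1},\qquad C\epsilon_0^2nr^{2\beta+1}.$$
If $\epsilon_0$ is a sufficiently small constant, the relevant bound is at most $\frac14\log q$.

Fano's inequality (see [16, Chapter 2]) states that any test among $q$ laws with pairwise divergences at most $D$ has average error at least $1-(D+\log2)/\log q$. Thus, for uniformly distributed $\theta$, every estimator of $\theta_i$ errs with probability at least $1/4$, even when the other coordinates are known.

Given an estimator $T$, estimate $\theta_i$ by the nearest candidate for $h_\ell^{(d)}$ in the $L_2$ norm on block $i$. An error forces a squared loss of at least $\frac12\|\psi_{i,1}^{(d)}\|_2^2$ on that block. Summing over the blocks proves the first bound. The same argument in the supremum norm on a single block proves the second. □

**Theorem 6.1.** *Under (C1), for every $\delta\in[0,1]$,*
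$$R_2(\delta)\ge c\Phi_2(\delta),\qquad R_\infty(\delta)\ge c\Phi_\infty(\delta).$$
*If in addition (C2) holds, as it does when $M=2$, or if $\delta=0$, then*
$$R_2(\delta)\asymp\Phi_2(\delta),\qquad R_\infty(\delta)\asymp\Phi_\infty(\delta).$$

*Proof:* It suffices to obtain each term of (1.3) and (1.4) from Lemma 6.1. The terms involving $\delta$ need only be considered when $\delta>0$.

For the $L_\infty$ loss take $m=1$ and $q=\lfloor4/r\rfloor$. In cases (a), (b) and (c), respectively, take $r$ equal to
$$\Big(\frac{\log N}N\Big)^{\frac1{2\beta+1}},\qquad\Big(\frac{\log n}n\Big)^{\frac1{\beta+1}},\qquad\min\Big\{\Big(\frac{\log n}n\Big)^{\frac1{2\beta+1}},\delta^{\frac1{\beta+1}}\Big\}.$$
The hypotheses hold because $q\ge1/r$ and $\log x\le\sqrt x$.

For the $L_2$ loss first take $q=4$ and $m=\lfloor1/r\rfloor$, so that the lemma gives $cr^{2s}$. In cases (a), (b) and (c), respectively, take $r$ equal to
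$$N^{-1/(2\beta+1)},\qquad n^{-1/(\beta+1)},\qquad\min(\delta,\delta_n)^{1/\beta}.$$
This gives the first two terms of $\Phi_2$. It also gives $\Psi(\delta)$, unless $s>d$ and $\delta<\delta_n$.

In that remaining case put $\Lambda=\log(e\delta_n/\delta)$ and
$$r=\min\{(\Lambda/n)^{1/(2\beta+1)},\delta^{1/(\beta+1)}\},\qquad m=\lfloor\delta r^{-\beta-1}\rfloor,\qquad q=\lfloor4r^\beta/\delta\rfloor.$$
Since $r^{\beta+1}\le\delta\le r^\beta$, we have $m\ge1$, $q\ge4$, $mq\le4/r$ and $mr^{\beta+1}\le\delta$. If $r^\beta\le\delta_n$, then $nr^{2\beta+1}\le1\le\log q$. Otherwise $q\ge3\delta_n/\delta$, so that $nr^{2\beta+1}\le\Lambda\le\log q$. Thus (c) holds, and
$$R_2(\delta)\ge c\,mr^{2s+1}\ge\tfrac c2\,\delta r^{s-d}=\tfrac c2\,\Psi(\delta).$$
The matching upper bounds are given by Theorem 5.1. □

Call an estimator *linear* if it has the form $T=\sum_jT_j(X_j)$, where the $T_j$ are arbitrary measurable maps from $\mathbb R$ to $L_2(\mathbb R)$. This includes (2.4) with any nonrandom weights, scaling function and level. Let $R_2^{\rm lin}(\delta)$ be the minimax squared $L_2$ risk among linear estimators.

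**Theorem 6.2.** *Under (C1), $R_2^{\rm lin}(0)\ge c\,n^{-2s/(2\beta+1)}$. If (C2) also holds, then $R_2^{\rm lin}(\delta)\asymp n^{-2s/(2\beta+1)}$ for every $\delta\in[0,1]$.*

*Proof:* Let $T$ be linear, with maximal risk $Q<\infty$ on $\mathcal F(0)$. Take $r=n^{-1/(2\beta+1)}$ and $m=\lfloor4/r\rfloor$ bumps $\psi_1,\dots,\psi_m$, now with $\int\psi=0$. Let $\omega=\|\psi_1^{(d)}\|_2$. The functions $e_i=\psi_i^{(d)}/\omega$ are orthonormal.

Let $t_{ji}(y)$ be the $L_2$ inner product of $T_j(y)$ with $e_i$. Under every $\mathbf h\in\mathcal F(0)$, the sum $\sum_jt_{ji}(X_j)$ has a finite second moment. By independence, so does each summand. Put
$$G_{ii'}=\sum_jz_j\int t_{ji}\psi_{i'}.$$

For $\sigma\in\{-1,1\}^m$ let $U_\sigma=\sum_i\sigma_i\psi_i$. In (6.1), consider the four choices
$$(v_\ell,v_k)=(\chi+U_\sigma,\,0),\quad(\chi,\,0),\quad(0,\,\chi+c_kU_\sigma),\quad(0,\,\chi).$$
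All four belong to $\mathcal F(0)$, so each of the four biases has $L_2$ norm at most $\sqrt Q$. Add these biases with the signs $+,-,-,+$. The corresponding combination of the densities $p_j$ is $z_jU_\sigma$, and that of the targets is $U_\sigma^{(d)}$. Bessel's inequality gives
$$\sum_i\Big(\sum_{i'}G_{ii'}\sigma_{i'}-\omega\sigma_i\Big)^2\le16Q.$$
Averaging over $\sigma$, we obtain
$$\sum_i(G_{ii}-\omega)^2\le16Q.\tag{6.2}$$

Now compute variances under the second choice, for which $p_j\ge\kappa$ on $W$. Since $\int\psi_i=0$, the Cauchy–Schwarz inequality gives
$$\Big(\int t_{ji}\psi_i\Big)^2\le\kappa^{-1}\|\psi_i\|_2^2\,{\rm Var}\,t_{ji}(X_j).$$
Also $n\|\psi_i\|_2^2\le nr^{2\beta+1}=1$. A second application of Cauchy–Schwarz, followed by independence and Bessel's inequality, yields
$$\sum_iG_{ii}^2\le\kappa^{-1}\sum_{i,j}{\rm Var}\,t_{ji}(X_j)\le Q/\kappa.\tag{6.3}$$
By (6.2) and (6.3), $\sqrt m\,\omega\le(4+\kappa^{-1/2})\sqrt Q$. Hence $Q\ge c\,mr^{2s+1}\ge c\,r^{2s}$.

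Under (C2), Lemma 5.1 shows that $\bar w_\ell^{-1}T^\alpha_{J(n)}$, restricted to $[0,1]$, attains this order on $\mathcal F(1)$. Apart from the restriction, this is the estimator of [13]. □

**Remark 6.1.** Assume (C1) and (C2), and let $n\to\infty$. Theorems 6.1 and 6.2 show that $R_2(\delta)/R_2^{\rm lin}(\delta)\to0$ if and only if $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N\to\infty$ and $\delta/\delta_n\to0$. For $\delta=0$, the classical rate $N^{-2s/(2\beta+1)}$ for labelled observations is attainable if and only if
$$\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N=O\big(N^{\beta/(2\beta+1)}\big).$$
A linear estimator attains that rate only if $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N=O(1)$. The restriction $n\ge3$ is harmless: if $n<3$, the proof of Lemma 6.1(b) with $r=3^{-1/(\beta+1)}$ bounds both risks away from zero.

**Remark 6.2.** Let $M=2$, $d=s=1$ and $w_1(j)=\frac12\pm N^{-1/5}$, with balanced signs and $N$ large. Then $n\asymp N^{3/5}$, and
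$$R_2^{\rm lin}(\delta)\asymp N^{-6/25},\qquad R_2(\delta)\asymp N^{-2/5}+\min(\delta,N^{-6/25}).$$
Every object is almost equally likely to come from either population. Nevertheless, if the overlap is $O(N^{-2/5})$, the first derivative of a component can be estimated at the same rate as if all the labels were known.

**Remark 6.3.** The $L_\infty$ bound (6.15) of [13], with $s=r+1$ in the notation of that paper and $n\asymp N$, has order $N^{-s/(3\beta+3)}$ at its best level. On the classes considered here, Theorem 6.1 shows that the exact order under (C1) and (C2) is $(\log N/N)^{s/(2\beta+1)}$. The doubled exponent $2s/(3\beta+3)$ printed in Remark 6.2 of [13] is therefore unattainable when $\beta>1$.

**Remark 6.4.** The estimator (4.1) adapts to the overlap, but it uses $s$, $L$ and $\kappa$. When $M\ge3$, $\delta>0$ and (C2) fails, we have proved only the lower bounds. Proportions tending to zero are not covered.
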